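\documentclass{scrartcl}

\usepackage{amsfonts, amssymb, mathtools, amsmath, amsthm}

\newtheorem{defn}{Definition}
\newtheorem{proposition}[defn]{Proposition}
\newtheorem{definition}[defn]{Definition}
\newtheorem{remark}[defn]{Remark}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{assumption}[defn]{Assumption}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Trim Turnpikes Beyond the Dissipation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strict dissipativity with rate $\alpha$ and a bounded optimal cost imply that optimal solutions are farther than $\eps$ from a turnpike manifold for a time of at most $C/\alpha(\eps)$. We improve this bound for manifolds of trims. We assume compact constraints, dissipativity along all admissible solutions, and controllable linearizations at the optimal trims, which must be interior points but may be degenerate and non-isolated. For $m$ inputs, $C^k$ data and horizons $T\ge T_0(\eps)$, the bound gains the factor $\eps^\kappa$ with $\kappa=\max\{0,1-2(m-1)/k\}$. For subanalytic $C^2$ data it gains the factor $\eps$ on all horizons. If $\alpha$ is quadratic, both exponents are optimal, and for $C^\infty$ data the restriction on the horizon cannot be dropped. The Kepler problem serves as an application.
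\end{abstract}

\section{Introduction}
A control system with a Lie group symmetry has distinguished solutions, along which the input is constant and the state follows a one-parameter subgroup. These \emph{trim primitives} \cite{Frazzoli} are the controlled counterparts of relative equilibria \cite{MarsdenRatiu}. They usually come in families, such as the circular orbits of the Kepler problem, and a stage cost need not single out one member of the family.

Turnpike theory, which originates in economics \cite{Dorfman}, describes where the solutions of an optimal control problem (OCP) spend most of a long horizon; see \cite{Survey} for an overview. One branch of the theory gives pointwise estimates under nondegeneracy or convexity conditions. It includes the exponential turnpike theorem \cite{TrelatZuazua}, the linear turnpike theorem \cite{Trelat}, the exponential trim turnpike theorem for hyperbolic reduced problems \cite{FMOW}, and recent results for linear dynamics \cite{SunYuan,ZuyevTrelat}. A second branch uses dissipativity. It needs no such conditions and bounds the time spent away from the turnpike \cite{FKJB,TrelatZhang}.

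Faulwasser, Fla{\ss}kamp, Ober-Bl\"obaum, Schaller and Worthmann \cite{FFOSW} extended the second approach to manifolds, with the trim manifold as the motivating case. Their main theorem derives the turnpike property from strict dissipativity with rate $\alpha$ and cost controllability. Its proof bounds the time $\mu_\eps$ spent at distance more than $\eps$ from the manifold by
\begin{equation}\label{eq:old}
	\mu_\eps\le \frac{C}{\alpha(\eps)}.
\end{equation}
Karsai \cite[Theorem 9]{Karsai} states the theorem with a bounded optimal cost in place of cost controllability. To our knowledge, \eqref{eq:old} is still the best general estimate for nonlinear problems with degenerate optimal trims. It uses optimality only to bound the total cost.

The present paper uses optimality at every scale. For manifolds of trims, $m$ inputs and data of class $C^k$, $k\ge2$, Theorem~\ref{thm:main} gives
\[
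	\mu_\eps\le C\,\frac{\eps^{\kappa}+\rho}{\alpha(\eps)},\qquad \kappa=\max\Big\{0,\,1-\frac{2(m-1)}{k}\Big\}.
\]
Here $\rho$ tends to zero as the horizon grows, and $\rho=0$ if the solution starts or ends on an optimal trim. For subanalytic $C^2$ data, in particular for analytic data, we obtain $\mu_\eps\le C\eps/\alpha(\eps)$ on all horizons. For quadratic $\alpha$, the order $\eps^{-2}$ in \eqref{eq:old} thus becomes $\eps^{-\min\{2,\,1+2(m-1)/k\}}$ on long horizons, and $\eps^{-1}$ in the subanalytic case. We prove that these exponents are optimal for all $m$ and $k$.

Our hypotheses go beyond those of \cite{FFOSW} in the following respects. The constraints are compact, and so is the symmetry group if the terminal condition involves it. The dissipation inequality holds along all admissible solutions, and the distance includes the input, except for a class of second-order systems. The optimal trims are interior points with controllable linearization; without controllability, \eqref{eq:old} can be attained by polynomial data. On the other hand, the storage function is merely bounded, cost controllability is weakened as in \cite{Karsai}, and the optimal trims need not be isolated or hyperbolic, nor form a manifold.

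The proof cuts loops out of an optimal solution, replaces them by slow motions through nearly optimal trims, and spends the saved time at an optimal trim. Several ingredients are borrowed. We count loops by Yomdin's method of polynomial approximation \cite{YomdinComte}, and the subanalytic case rests on {\L}ojasiewicz's length estimate for gradient flows \cite{Kurdyka}. Spreading a phase correction over a long interval is the mechanism behind \cite{Trelat}. The threshold $k=2m-2$ is familiar from Sard-type results on the size of the Mather quotient \cite{FFR,Sorrentino}, and our lower bound follows the idea of the examples of Whitney \cite{Whitney} and Mather \cite{Mather}.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:local} constructs cheap motions near the trim manifold. The main theorem is proved in Section~\ref{sec:main} and its sharpness in Section~\ref{sec:sharp}. Section~\ref{sec:Kepler} treats the Kepler problem, after which we list open questions.

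\noindent\textbf{Notation}: $|\cdot|$ is the Euclidean norm or the length of an interval, and $\mu$ is the Lebesgue measure. A $\mathcal K$-function is continuous and strictly increasing on $[0,\infty)$ and vanishes at $0$. Positive constants $C,c$ may change from line to line. They depend on the problem data, but not on the horizon, the solution, or the scales $\eps$ and $\eta$.

\section{Control systems with symmetry}\label{sec:setting}

Let $G$ be a compact connected matrix Lie group, possibly trivial, and equip its Lie algebra $\mathfrak g$ with a conjugation-invariant Euclidean norm. We consider
\begin{equation}\label{eq:sys}
	\dot y=f(y,u),\qquad \dot g=g\,\xi(y,u),
\end{equation}
with state $x=(y,g)\in\R^n\times G$ and input $u\in\R^m$. The pair $z=(y,u)$ is constrained to a compact set $\cZ$, whose projection to $\R^n$ is $\cY$. The maps $f$, $\xi$ and the stage cost $\ell=\ell(z)$ are $C^2$ near $\cZ$. A solution with measurable input is \emph{admissible} if $z(t)\in\cZ$ almost everywhere. Its \emph{phase} on $[t_1,t_2]$ is $g(t_1)^{-1}g(t_2)$. The phase depends only on $z(\cdot)$ and is multiplicative under concatenation.

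For the Lagrangian systems of \cite{FFOSW}, with shape variable $s$ and cyclic variable $\theta$, one takes $y=(s,v_s,v_\theta)$ and $g=e^{\mathrm i\theta}$. Under orthogonal forcing one fixes the conserved momentum and takes $y=(s,v_s)$. If the terminal condition does not involve $g$, this variable can be deleted, whether or not the group is compact.

\subsection{Trim primitives}

\begin{definition}[Trims and optimal trims]
	The trim set is $\cT\doteq\{z\in\cZ\mid f(z)=0\}$. We assume $\cT\neq\emptyset$ and normalize $\min_{\cT}\ell=0$. For $w\ge0$ let $\cT_w\doteq\{z\in\cT\mid \ell(z)\le w\}$. The elements of $\cT_0$ are the optimal trims, and $\cY_0$ is the projection of $\cT_0$ to $\R^n$.
\end{definition}

Every $\bar z=(\bar y,\bar u)\in\cT$ generates the solutions $t\mapsto(\bar y,g^0\exp(t\xi(\bar z)))$. In the coordinates $(y,\varphi)$ given by $g=g^0\exp(t\xi(\bar z))\exp\varphi$, the linearization along them has the constant matrices
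\[
	A=\begin{bmatrix} f_y(\bar z)&0\\ \xi_y(\bar z)&-\ad_{\xi(\bar z)}\end{bmatrix},\qquad
	B=\begin{bmatrix} f_u(\bar z)\\ \xi_u(\bar z)\end{bmatrix}.
\]

\begin{assumption}[Controllability]\label{ass:ctrl}
	The set $\cT_0$ lies in the interior of $\cZ$, and $(A,B)$ is controllable at every $\bar z\in\cT_0$.
\end{assumption}

\begin{assumption}[Turnpike manifold]\label{ass:M}
	We write $d(z)\doteq\dist(z,\cM)$, where one of the following holds.
	\begin{itemize}
		\item[(M1)] $\cM$ is a nonempty closed subset of $\cT$, for instance $\cT$ itself.
		\item[(M2)] $y=(s,v)$, $f(z)=(v,u)$, and $\cZ=\cZ_s\times\cZ_v\times\cZ_u$ is convex with $0\in\cZ_v$ and $0\in\cZ_u$. The Hessian $\ell_{uu}$ is positive definite on $\cZ$, and $\cM=\{z\in\cZ\mid v=0\}$.
	\end{itemize}
\end{assumption}

Case (M2) describes orthogonal forcing with the shape acceleration as input. There $d=|v|$ is the distance of the state alone to the trim manifold, as in \cite{FFOSW}.

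\subsection{Optimal control and dissipativity}

Given a set $K$ of initial states and an arbitrary terminal set $\Psi$, we study

\noindent\fbox{\begin{minipage}{.97\textwidth}
\begin{equation}\label{eq:OCP}\tag{OCP}
	\begin{gathered}
		\min\ \int_0^T\ell(z(t))\dt\\
		\text{subject to \eqref{eq:sys}},\quad z(t)\in\cZ,\quad x(0)=x^0,\quad x(T)\in\Psi.
	\end{gathered}
\end{equation}
\end{minipage}}

\medskip\noindent An \emph{optimal solution} is a global minimizer of \eqref{eq:OCP} for some $x^0\in K$ and $T>0$.

\begin{assumption}[Strict dissipativity]\label{ass:diss}
	There are a bounded function $S:\cY\to\R$ and a $\mathcal K$-function $\alpha$, with $\alpha(r)/r^2$ nondecreasing, such that every admissible solution on an interval $I=[t_1,t_2]$ satisfies
	\begin{equation}\label{eq:diss}
		R(I)\doteq\int_I\ell(z)\dt+S(y(t_1))-S(y(t_2))\ \ge\ \int_I\alpha(d(z))\dt .
	\end{equation}
\end{assumption}

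We call $R$ the \emph{rotated cost}. It is nonnegative and additive under concatenation.

\begin{remark}
	A bounded storage function that depends on $g$ can be replaced by its supremum over $G$. The monotonicity condition holds for $\alpha(r)=cr^p$, $p\ge2$. It can always be arranged by passing to the minorant $r^2\min_{r\le r'\le \bar r}\alpha(r')/r'^2$ on an interval $[0,\bar r]$ containing the range of $d$.
\end{remark}

\begin{assumption}[Bounded cost]\label{ass:cost}
	The costs of all optimal solutions have a common upper bound.
\end{assumption}

For compact $K$ this is the consequence of cost controllability used in \cite{FFOSW}. It gives a constant $E_0$ such that
\begin{equation}\label{eq:E0}
	R([0,T])\le E_0
\end{equation}
along all optimal solutions. For $\mu_\eps\doteq\mu(\{t\in[0,T]\mid d(z(t))>\eps\})$, the known bound \eqref{eq:old} follows from \eqref{eq:diss} and \eqref{eq:E0}.

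\section{Cheap motions near the trim manifold}\label{sec:local}

Throughout this section, Assumptions~\ref{ass:ctrl}, \ref{ass:M} and~\ref{ass:diss} are in force. The compact sets $\cT_w$ decrease to $\cT_0$. Hence we can fix $w_0>0$ such that $\cT_{w_0}$ is interior to $\cZ$ and $(A,B)$ is controllable on it. Then $[A\ B]$ has full row rank, so $Df$ has rank $n$. Near $\cT_{w_0}$, the set $\cT$ is therefore an $m$-dimensional manifold that is as smooth as $f$.

\subsection{Steering through nearly optimal trims}

For $\bar z\in\cT_{w_0}$ we decompose
\[
	\nabla\ell(\bar z)=Df(\bar z)^\top\lambda(\bar z)+\nu(\bar z),\qquad \nu(\bar z)\in\ker Df(\bar z).
\]
The multiplier $\lambda$ is bounded.

\begin{lemma}[Approximate multipliers]\label{lem:mult}
	For $\bar z\in\cT_{w_0}$ and $z\in\cZ$,
	\begin{equation}\label{eq:mult}
		\big|\ell(z)-\lambda(\bar z)^\top f(z)-\ell(\bar z)\big|\le\tfrac12\ell(\bar z)+C|z-\bar z|^2 .
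	\end{equation}
\end{lemma}
\begin{proof}
	We first show Glaeser's inequality $|\nu(\bar z)|\le C\sqrt{\ell(\bar z)}$. If $\nu\neq0$, take a $C^2$ curve in $\cT$ starting at $\bar z$ with velocity $-\nu/|\nu|$. By compactness, its interval of definition $[0,\tau_0]$ and a bound on its second derivative can be chosen independently of $\bar z$. Since $\ell\ge0$ on $\cT$, we have $0\le\ell(\bar z)-\tau|\nu|+C\tau^2$ on $[0,\tau_0]$. Choose $\tau=\tau_0\sqrt{\ell(\bar z)/w_0}$, or let $\tau\downarrow0$ if $\ell(\bar z)=0$.

	By Taylor's formula, the left side of \eqref{eq:mult} is at most $|\nu||z-\bar z|+C|z-\bar z|^2$. Young's inequality completes the proof.
\end{proof}

The next lemma also supplies the only regularity of $S$ that we need.

\begin{lemma}[Local steering]\label{lem:steer}
	There is $r_0>0$ with the following property. Let $\bar z\in\cT_{w_0}$, $\tau\in[1,2]$, $a,b\in\R^n$ and $\varphi\in\mathfrak g$, where $|a-\bar y|$, $|b-\bar y|$, $|\varphi|\le h\le r_0$. Then an admissible solution steers $y$ from $a$ to $b$ in time $\tau$, with phase $\exp(\tau\xi(\bar z))\exp\varphi$ and rotated cost at most $5\ell(\bar z)+Ch^2$. Moreover,
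	\begin{equation}\label{eq:S}
		\big|S(b)-S(a)-\lambda(\bar z)^\top(b-a)\big|\le2\ell(\bar z)+Ch^2 .
	\end{equation}
\end{lemma}
\begin{proof}
	Use the inputs $u(t)=\bar u+B^\top e^{(\tau-t)A^\top}p$. At $(a,p)=(\bar y,0)$, the derivative of the endpoint $(y(\tau),\varphi(\tau))$ with respect to $p$ is the controllability Gramian, which is invertible. The implicit function theorem applies uniformly on the compact set of parameters $(\bar z,\tau)$. It yields a solution with the required endpoint and $|z(t)-\bar z|\le Ch$, which is admissible if $r_0$ is small. Integrating \eqref{eq:mult} gives
	\[
		\int_0^\tau\ell(z)\dt\le\lambda(\bar z)^\top(b-a)+\tfrac32\tau\,\ell(\bar z)+Ch^2 .
	\]
	Take $\tau=1$ and use $R\ge0$, then exchange $a$ and $b$. This proves \eqref{eq:S}. The bound on the rotated cost follows from the last display and \eqref{eq:S}.
\end{proof}

\begin{lemma}[Slow motion]\label{lem:slow}
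	\begin{itemize}
		\item[(i)] Let $C_0\ge1$ and let $\eta$ be small, depending on $C_0$. Suppose $z^0$ and $z^1$ are joined in $\cT_{C_0\eta^2}$ by a path of length at most $N\eta$, where $N\ge1$ is an integer, and let $|a-y^0|,|b-y^1|\le C_0\eta$. Then $a$ can be steered to $b$ in time $N$ with rotated cost at most $CN\eta^2$, where $C$ depends on $C_0$.
		\item[(ii)] For every $\Lambda\ge0$ there are $\tau_\Lambda$ and $C$ as follows. If $z^0$ and $z^1$ are joined in $\cT_0$ by a path of length at most $\Lambda$, then $y^0$ can be steered to $y^1$ in any time $\tau\ge\tau_\Lambda$, with any prescribed phase and with rotated cost at most $C/\tau$.
	\end{itemize}
\end{lemma}
\begin{proof}
	(i) Divide the path by points $z_0,\dots,z_N$ into pieces of equal length. Connect $a,y_1,\dots,y_{N-1},b$ in steps of unit duration, applying Lemma~\ref{lem:steer} at $z_j$ in step $j$ with $h=(C_0+1)\eta$.

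	(ii) Proceed likewise with $N=\lfloor\tau\rfloor$ steps of duration $\tau/N$. Put
	\[
		P_j=\exp\big(\tfrac\tau N\xi(z_1)\big)\cdots\exp\big(\tfrac\tau N\xi(z_j)\big).
	\]
	Since $G$ is compact and connected, the prescribed phase can be written as $\exp(\varphi)P_N$ with $|\varphi|\le C$. In step $j$ use the offset $P_j^{-1}\varphi P_j/N$. By induction, the phase after $j$ steps is $\exp(j\varphi/N)P_j$. Each step has $\ell(z_j)=0$ and $h\le C/N$, so it costs at most $C/N^2$.
\end{proof}

\subsection{Cheap arcs are close to nearly optimal trims}

We define the \emph{level} of an admissible solution on an interval $I$ by
\[
	e(I)\doteq\Big(R(I)+\int_I d(z)^2\dt\Big)^{1/2}.
\]

\begin{lemma}[Nearby trim]\label{lem:near}
	Let $L\doteq\max\{72,\,12\sup|S|/w_0\}$. There are $\eta_0>0$ and $C_1\ge1$ such that, if $L\le|I|\le2L$ and $e=e(I)\le\eta_0$, then some $z_*\in\cT$ satisfies
	\[
		\ell(z_*)\le C_1e^2\qquad\text{and}\qquad |y(t)-y_*|\le C_1e\quad\text{for all }t\in I .
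	\]
\end{lemma}
\begin{proof}
	\emph{Case (M1).} We first compare multipliers. For $\bar z,z_*\in\cT_{w_0}$ we claim
	\begin{equation}\label{eq:lam}
		|\lambda(\bar z)-\lambda(z_*)|\le Ch_0,\qquad h_0\doteq\sqrt{\ell(\bar z)}+\sqrt{\ell(z_*)}+|\bar y-y_*| .
	\end{equation}
	This is clear if $h_0\ge r_0/2$. Otherwise let $h_0<h\le r_0/2$, and apply \eqref{eq:S} at both trims with $a=\bar y$ and any $b$ with $|b-a|=h$. Subtraction gives $h|\lambda(\bar z)-\lambda(z_*)|\le Ch^2$. Now let $h\downarrow h_0$.

	Fix a Borel nearest-point map $\pi:\cZ\to\cT$. Then $|z-\pi z|\le d(z)$ and $|f(z)|\le Cd(z)$. For $z\in\cZ$ and $z_*\in\cT_{w_0}$ we have
	\begin{equation}\label{eq:lower}
		\ell(z)-\lambda(z_*)^\top f(z)\ge\tfrac14\ell(\pi z)-\tfrac1{24}\ell(z_*)-C\big(d(z)^2+|y-y_*|^2\big).
	\end{equation}
	If $\ell(\pi z)\le w_0$, this follows from \eqref{eq:mult} and \eqref{eq:lam} with $\bar z=\pi z$, and Young's inequality. If $\ell(\pi z)>w_0$, the left side is at least $\ell(\pi z)-Cd\ge\ell(\pi z)-w_0/2-C'd^2$, which again suffices.

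	By Markov's inequality there is $t'\in I$ at which both $\ell(\pi z(t))$ and $d(z(t))^2$ are at most three times their means over $I$. Put $z_*=\pi z(t')$. Since $|\dot y|\le Cd$, we get $|y-y_*|\le Ce$ on $I$. Furthermore,
	\[
		\frac{|I|}3\,\ell(z_*)\le\int_I\ell(\pi z)\dt\le e^2+2\sup|S|+Ce .
	\]
	By the choice of $L$, this gives $z_*\in\cT_{w_0}$ if $\eta_0$ is small. We may thus integrate \eqref{eq:lower} and apply \eqref{eq:S} to the endpoints of the arc:
	\[
		e^2\ge R(I)\ge\Big(\frac{|I|}{12}-\frac{|I|}{24}-2\Big)\ell(z_*)-Ce^2\ge\ell(z_*)-Ce^2 .
	\]

	\emph{Case (M2).} Let $z_*=(s(t'),0,0)$ for some $t'\in I$, let $h=\max_I|y-y_*|$, and let $\|\cdot\|$ be the norm of $L^2(I)$. From $\|v\|\le e$ and $\max_I|v|^2\le\|v\|^2+2\|v\|\|u\|$ we obtain
	\begin{equation}\label{eq:interp}
		h^2\le Ce^2+2e\|u\| .
	\end{equation}
	As $u$ is bounded, $h$ is small when $e$ is small. Convexity gives $\ell(z)\ge\ell(z_*)+\ell_u(z_*)u-Ch$, and $|\int_Iu\dt|\le2h$. Hence $|I|\ell(z_*)\le e^2+2\sup|S|+Ch$, so $z_*\in\cT_{w_0}$ if $\eta_0$ is small.

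	The function $\mathcal L=\ell-\lambda(z_*)^\top f$ is uniformly convex in $u$. Its gradient at $z_*$ lies in $\ker Df$, so $\mathcal L_u(z_*)=0$. Together with \eqref{eq:mult} at the point $(y,0)$, this yields $\mathcal L(z)\ge\frac12\ell(z_*)+c|u|^2-Ch^2$ along the arc. Integrating and using \eqref{eq:S}, we find
	\[
		e^2\ge R(I)\ge\ell(z_*)+c\|u\|^2-Ch^2 .
	\]
	By \eqref{eq:interp} and Young's inequality, $\ell(z_*)+\|u\|^2\le Ce^2$, and then $h\le Ce$.
\end{proof}

\section{Improved estimates for manifold turnpikes}\label{sec:main}

\subsection{Geometry of the nearly optimal trims}

We use three known facts.
\begin{itemize}
	\item[(F1)] Let $P$ be a polynomial of degree at most $k$ and $Q\subset\R^m$ a closed cube of side at most $\delta$. Then $Q\cap\{P\le0\}$ has at most $C(m,k)$ connected components. Any two points of a component are joined within it by a path of length at most $C(m,k)\delta$ \cite[Chapter 4]{YomdinComte}.
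	\item[(F2)] A compact subanalytic set has finitely many connected components. Any two points of a component are joined within it by a path of uniformly bounded length \cite{BierstoneMilman,KurdykaOrro}.
	\item[(F3)] Near a zero of a subanalytic $C^1$ function $W\ge0$, one has $|\nabla W|\ge cW^{1-\beta/2}$ for some $\beta\in(0,1)$ \cite{Kurdyka}.
\end{itemize}

\begin{lemma}[Cells]\label{lem:cells}
	Let Assumption~\ref{ass:ctrl} hold and let $f,\ell$ be $C^k$. There is $C_2\ge C_1$ such that, for small $\eta$ and $\delta=\eta^{2/k}$, the set $\cT_{C_1\eta^2}$ is covered by at most $C_2\delta^{-m}$ sets, called cells, with the following property. Any two points of a cell are joined in $\cT_{C_2\eta^2}$ by a path of length at most $C_2\delta$.
\end{lemma}
\begin{proof}
	Finitely many $C^k$ charts, defined on closed cubes, cover a neighborhood of $\cT_0$ in $\cT$. They cover $\cT_{C_1\eta^2}$ for small $\eta$. Divide the cubes into $O(\delta^{-m})$ subcubes $Q$ of side at most $\delta$. Let $W$ denote $\ell$ in the chart, and let $P$ be its Taylor polynomial of degree $k-1$ at the center of $Q$. Then $|W-P|\le C'\delta^k=C'\eta^2$ on $Q$, so
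	\[
		Q\cap\{W\le C_1\eta^2\}\subset Q\cap\{P\le(C_1+C')\eta^2\}\subset\{W\le(C_1+2C')\eta^2\}.
	\]
	The cells are the images of the components of the middle set. Apply (F1).
\end{proof}

\begin{lemma}[Descent paths]\label{lem:descent}
	Let Assumption~\ref{ass:ctrl} hold and let $f,\ell$ be $C^2$ and subanalytic. There is $\beta\in(0,1)$ such that every $z\in\cT$ with small $\ell(z)$ is joined to $\cT_0$ by a path in $\cT_{\ell(z)}$ of length at most $C\ell(z)^{\beta/2}$.
\end{lemma}
\begin{proof}
	Near a point of $\cT_0$, write $\cT$ as a graph over a coordinate $m$-plane. In this chart $\ell$ becomes a subanalytic $C^2$ function $W\ge0$. Along $\dot\zeta=-\nabla W(\zeta)$, (F3) gives $-\frac{\mathrm d}{\mathrm dt}W^{\beta/2}\ge c|\dot\zeta|$. An orbit starting close enough to the base point therefore stays in the chart and has length at most $CW(\zeta(0))^{\beta/2}$. Its limit is a critical point, hence a zero of $W$ by (F3). Cover $\cT_0$ by finitely many such neighborhoods and take the smallest $\beta$.
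\end{proof}

\subsection{The main theorem}

For an optimal solution, we measure its closest approach to the optimal trims by
\[
	\rho\doteq\min_{t\in[0,T]}\dist(y(t),\cY_0)^2 .
\]

\begin{theorem}\label{thm:main}
	Let Assumptions~\ref{ass:ctrl}, \ref{ass:M}, \ref{ass:diss} and~\ref{ass:cost} hold.
	\begin{itemize}
		\item[(i)] Let $f,\ell$ be $C^k$ for an integer $k\ge2$, and put $\kappa=\max\{0,1-2(m-1)/k\}$. There is $C$ such that all optimal solutions satisfy
		\begin{equation}\label{eq:main}
			\mu_\eps\le C\,\frac{\eps^\kappa+\rho}{\alpha(\eps)}\qquad\text{for all }\eps\in(0,1].
		\end{equation}
		Moreover, $\rho\to0$ as $T\to\infty$, uniformly over the optimal solutions. Hence $\mu_\eps\le2C\eps^\kappa/\alpha(\eps)$ for $T\ge T_0(\eps)$, and for every $T$ if $y(0)$ or $y(T)$ lies in $\cY_0$.
		\item[(ii)] Let $f,\ell$ be $C^2$ and subanalytic. There is $C$ such that all optimal solutions satisfy
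		\begin{equation}\label{eq:L1}
			\int_0^T\frac{\alpha(d(z))}{d(z)}\dt\le C,\qquad\text{and thus}\qquad \mu_\eps\le\frac{C\eps}{\alpha(\eps)}\quad\text{for all }\eps>0 .
		\end{equation}
		The integrand is read as $0$ where $d=0$.
	\end{itemize}
\end{theorem}

\begin{proof}
	Both estimates are trivial for $T<L$, since $\alpha(\eps)\le\alpha(1)\eps^2$ for $\eps\le1$ and $\alpha(d)/d$ is bounded. Let $T\ge L$, and divide $[0,T]$ into \emph{blocks} $I_i$ with $L\le|I_i|\le2L$. Write $R_i=R(I_i)$ and $e_i=e(I_i)$. By \eqref{eq:E0}, the $e_i$ are uniformly bounded. If $e_i\le\eta_0$, let $z_i$ be the trim from Lemma~\ref{lem:near}.

	Optimality enters as follows. On any subinterval of $[0,T]$, no admissible solution with the same duration, the same endpoints in $y$ and the same phase has a smaller rotated cost.

	\emph{Step 1: the cost of a block.} With $c_1=(8L)^{-1/2}$ we claim
	\begin{equation}\label{eq:block}
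		c\,\alpha(c_1e_i)\le R_i\le e_i^2 .
	\end{equation}
	The upper bound holds by definition. If $R_i\ge e_i^2/2$, the lower bound follows from $\alpha(r)\le Cr^2$ on bounded intervals. Otherwise $\int_{I_i}d^2\dt> e_i^2/2$, and the times with $d\le c_1e_i$ contribute at most $e_i^2/4$ to this integral. At the remaining times $\alpha(d)\ge d^2\alpha(c_1e_i)/(c_1e_i)^2$. Hence \eqref{eq:diss} gives $R_i\ge2L\alpha(c_1e_i)$.

	\emph{Step 2: removing loops.} In the setting of (i), we prove
	\begin{equation}\label{eq:E}
		E(\eta)\doteq\sum_{e_i\le\eta}R_i\le C(\eta^\kappa+\rho)\qquad\text{for all }\eta>0 .
	\end{equation}
	Since $E\le E_0$, we may assume that $\kappa>0$, that $\rho\le r_0^2$, and that $\eta$ is small. Call a block \emph{low} if $e_i\le\eta$, and assign to it a cell from Lemma~\ref{lem:cells} that contains $z_i$. Let $\rho$ be attained at $t_*$, and fix a block $I_*$ containing $t_*$. This block contributes at most $\eta^2$ to $E(\eta)$.

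	Among the blocks before $I_*$, take the first low block and the last low block with the same cell. Let $J$ be the smallest interval containing both. Repeat the construction with the first low block after $J$, and so on. No cell is used twice. Treat the blocks after $I_*$ in the same way. We obtain at most $2C_2\delta^{-m}$ non-overlapping intervals $J$. They contain all low blocks other than $I_*$, and none has $t_*$ in its interior.

	Put $N=\lceil C_2\delta/\eta\rceil$. By Lemmas~\ref{lem:near}, \ref{lem:cells} and~\ref{lem:slow}(i), the values of $y$ at the ends of each $J$ are connected by a \emph{shortcut} of duration $N$ and rotated cost at most $CN\eta^2$. Since $\delta\ge\eta$,
	\begin{equation}\label{eq:count}
		\delta^{-m}N\eta^2\le C\delta^{1-m}\eta=C\eta^\kappa .
	\end{equation}
	Call $J$ \emph{long} if $|J|\ge2N$. Each other interval contains at most $2N$ blocks. By \eqref{eq:count}, the low blocks in all these other intervals contribute at most $C\eta^\kappa$. Let
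	\[
		\tau\doteq\sum_{J\text{ long}}(|J|-N)\ge\frac12\sum_{J\text{ long}}|J| .
	\]
	If $\tau<1/\eta$, the low blocks in the long intervals contribute at most $2\tau\eta^2\le2\eta$, and \eqref{eq:E} follows because $\kappa\le1$.

	If $\tau\ge1/\eta$, replace the solution on every long interval by its shortcut. This saves the time $\tau$, which we spend on a detour inserted at $t_*$. Choose $\bar z\in\cT_0$ with $|y(t_*)-\bar y|^2=\rho$. The detour goes from $y(t_*)$ to $\bar y$ in unit time, runs from $\bar y$ to $\bar y$ in time $\tau-2$, and returns to $y(t_*)$ in unit time. The outer parts cost at most $C\rho$ by Lemma~\ref{lem:steer}. By Lemma~\ref{lem:slow}(ii), the middle part costs at most $C\eta$, and its phase can be chosen so that the total phase on $[0,T]$ is unchanged. All retained pieces keep their rotated cost. Optimality and \eqref{eq:count} now give
	\[
		\sum_{J\text{ long}}R(J)\le C(\eta^\kappa+\rho+\eta),
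	\]
	which proves \eqref{eq:E}.

	\emph{Step 3: proof of (i).} The blocks with $c_1e_i\le\eps$ contribute at most $E(\eps/c_1)/\alpha(\eps)$ to $\mu_\eps$. For $j\ge0$, a block with $2^j\eps<c_1e_i\le2^{j+1}\eps$ has $R_i\ge c\,4^j\alpha(\eps)$, by \eqref{eq:block} and the monotonicity of $\alpha(r)/r^2$. Counting these blocks, we obtain
	\[
		\mu_\eps\le\frac{E(\eps/c_1)}{\alpha(\eps)}+C\sum_{j\ge0}\frac{E(2^{j+1}\eps/c_1)}{4^j\alpha(\eps)} .
	\]
	Inserting \eqref{eq:E} proves \eqref{eq:main}.

	Next, some block has $R_i\le2LE_0/T$. By \eqref{eq:block}, its level tends to zero uniformly as $T\to\infty$. On this block, $y$ is within $C_1e_i$ of the projection of $\cT_{C_1e_i^2}$. Since $\cT_w$ shrinks to $\cT_0$ as $w\downarrow0$, we get $\rho\to0$ uniformly.

	\emph{Step 4: proof of (ii).} Split each block according to whether $d>c_1e_i$. As $\alpha(r)/r$ is nondecreasing, \eqref{eq:diss} and \eqref{eq:block} give
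	\[
		\int_{I_i}\frac{\alpha(d)}{d}\dt\le\frac{R_i+2L\alpha(c_1e_i)}{c_1e_i}\le C\frac{R_i}{e_i}
	\]
	if $e_i>0$. The integral vanishes if $e_i=0$. It thus suffices to bound $\sum_{e_i>0}R_i/e_i$.

	Fix a small $\bar\eta>0$. The blocks with $e_i>\bar\eta$ contribute at most $E_0/\bar\eta$. For every other block, fix a descent path from $z_i$ as in Lemma~\ref{lem:descent}, and assign the block to the component of $\cT_0$ in which this path ends. The set $\cT_0$ is compact and locally equal to $\{f=0,\ \ell=0\}$, hence subanalytic. By (F2) it is enough to treat one component. Its points are joined by paths of length at most some $\Lambda$.

	For $j\ge0$ and $\eta=2^{-j}\bar\eta$, let $n_j$ be the number of blocks of this component with $e_i\le\eta$, and let $E_j$ be their total rotated cost. Clearly $E_j\le n_j\eta^2$. For $n_j\ge1$ we claim
	\begin{equation}\label{eq:Ej}
		E_j\le C\eta^{1+\beta}+C/n_j .
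	\end{equation}
	Let $J$ be the smallest interval containing these blocks, so that $|J|\ge n_j$. Their descent paths lie in $\cT_{C_1\eta^2}$ and have length at most $N\eta$, for an integer $1\le N\le C\eta^{\beta-1}$. If $|J|<4N+2\tau_\Lambda$, then $n_j\le C\eta^{\beta-1}$ and \eqref{eq:Ej} holds.

	Otherwise we build a competitor on $J$ from three parts. It follows the descent path of the first block in time $N$, moves through the component in time $|J|-2N\ge|J|/2$, and follows the descent path of the last block backwards in time $N$. By Lemma~\ref{lem:slow}, the outer parts cost at most $CN\eta^2$, while the middle part restores the phase and costs at most $C/|J|$. Since $E_j\le R(J)$, optimality gives \eqref{eq:Ej}.

	Put $a_j=2^{-j}\bar\eta\,n_j$. The two bounds on $E_j$ show that the component contributes at most
	\[
		\sum_{j\ge0}\frac{2E_j}{2^{-j}\bar\eta}\le C\sum_{j\ge0}2^{-j\beta}+C\sum_{j:\,a_j>0}\min\{a_j,1/a_j\}.
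	\]
	The $n_j$ are nonincreasing, so $a_{j+1}\le a_j/2$ and the last sum is at most $4$. This proves the integral bound. The bound on $\mu_\eps$ follows from the monotonicity of $\alpha(r)/r$.
\end{proof}

\begin{remark}[Quadratic dissipation]\label{rem:quad}
	Let $\alpha(r)=cr^2$. Then \eqref{eq:E0} bounds $d$ in $L^2(0,T)$, whereas \eqref{eq:L1} bounds it in $L^1(0,T)$. In case (M1) we have $|\dot y|\le Cd$, so the length of $y(\cdot)$ is bounded independently of $T$.
\end{remark}

\section{Sharpness of the estimates}\label{sec:sharp}

All examples below have $S=0$ and quadratic $\alpha$. They are control-affine, with a convex input set and a cost convex in $u$, so minimizers exist whenever the problem is feasible. We first show that neither $\kappa$ in \eqref{eq:main} nor the power of $\eps$ in \eqref{eq:L1} can be increased.

\begin{proposition}[Optimal exponents]\label{prop:sharp}
	Let $m\ge1$, $k\ge2$ and $\gamma<2-\kappa$. There is $W\in C^k(\R^m)$ such that the problem
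	\[
		\dot s=v,\qquad\dot v=u,\qquad\ell=|u|^2+|v|^2+W(s),
	\]
	with suitable $\cZ$ and $K$, trivial $G$ and free terminal state, has the following properties. It has a single optimal trim and satisfies the assumptions of Theorem~\ref{thm:main} with $\alpha(r)=r^2$, both for $\cM=\cT$ and in case (M2). For every small $\eps$ there is $x^0\in K$ such that, for all large $T$, every minimizer satisfies
	\[
		\mu(\{t\mid|v(t)|>\eps\})\ge\eps^{-\gamma}.
	\]
	If $\gamma<1$, then $W$ can be chosen polynomial.
\end{proposition}
\begin{proof}
	Assume first $\gamma\ge1$, which forces $m\ge2$. Since $2-\kappa=1+\min\{1,2(m-1)/k\}$, we can choose reals $p>k$ and $1<D<\min\{m,1+p/2\}$ and an integer $M\ge p/2$ with
	\[
		\gamma'\doteq1+\frac{2(D-1)}p-\frac DM>\gamma .
	\]
	As $1<D<m$, Assouad's generalized Koch curves \cite[Proposition 4.4]{Assouad} provide $\chi:[0,1]\to\R^m$ and $\Lambda\ge1$ with $\chi(0)=0$ and
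	\[
		\Lambda^{-1}|\sigma-\sigma'|\le|\chi(\sigma)-\chi(\sigma')|^D\le\Lambda|\sigma-\sigma'| .
	\]
	Let $\Gamma=\chi([0,1])$ and $\Delta=\dist(\cdot,\Gamma)$. The regularized distance $\tilde\Delta$ \cite[Chapter VI, \S2]{Stein} is comparable to $\Delta$ and smooth off $\Gamma$, with derivatives of order $j$ bounded by $C_j\Delta^{1-j}$. Since $p>k$, the function
	\[
		W(s)=\tilde\Delta(s)^p+|s|^{2M}
	\]
	is $C^k$. Constrain $s$ to a closed ball containing $\Gamma$ in its interior, require $|v|,|u|\le1$, and let $K=\Gamma\times\{0\}$. The origin is the only optimal trim and is reachable from $K$ in bounded time. All assumptions follow.

	\emph{Upper bound on the cost.} For small $a>0$ put
	\[
		x^0=(\chi(a^D),0),\qquad\eta=a^M,\qquad\delta=\eta^{2/p},\qquad T_a=a^D\delta^{1-D}/\eta=\eta^{-\gamma'} .
	\]
	Then $\eta\le\delta\le a$. Divide $[0,a^D]$ into $\lceil(a/\delta)^D\rceil$ equal parts. The corresponding chords of $\Gamma$ have length at most $C\delta$. Traverse each from rest to rest in time $\delta/\eta\ge1$, using a fixed smooth profile, and then remain at the origin. During the motion, $|u|,|v|\le C\eta$, $\Delta\le C\delta$ and $|s|\le Ca$. Hence for $T\ge2T_a$ every minimizer satisfies
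	\begin{equation}\label{eq:upper}
		\int_0^T\ell\dt\le C\eta^2T_a=Ca^D\delta^{1-D+p/2}.
	\end{equation}

	\emph{Lower bound on the length.} With $A_0=2^{D+1}\Lambda$, define the Whitney-type function
	\[
		\omega(s)=\min_{\sigma\in[0,1]}\big(\sigma+A_0|s-\chi(\sigma)|^D\big).
	\]
	It is locally Lipschitz and satisfies $\omega(\chi(\sigma))=\sigma$. Let $\sigma_1$ attain the minimum, and put $r=|s-\chi(\sigma_1)|\ge\Delta(s)$. Comparison with the parameter of a nearest point of $\Gamma$ gives $A_0r^D\le A_0\Delta^D+\Lambda(2r)^D$, that is, $r^D\le2\Delta^D$. Consequently $|\frac{\mathrm d}{\mathrm dt}\omega(s(t))|\le C\Delta^{D-1}|v|$ almost everywhere.

	Put $b=(2A_0)^{-1/D}$. In the ball $|s|\le ba$ we have $\omega\le a^D/2$, and outside it $\ell\ge b^{2M}\eta^2$. By \eqref{eq:upper}, for large $T$ a minimizer reaches this ball at a time $t_1\le CT_a$. Let $H\ge1$, and split $[0,t_1]$ according to whether $\Delta\le H\delta$. Using $\Delta^{p/2}|v|\le C\ell$, $D-1<p/2$ and \eqref{eq:upper}, we get
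	\[
		\frac{a^D}2\le C\int_0^{t_1}\Delta^{D-1}|v|\dt\le C(H\delta)^{D-1}\int_0^{t_1}|v|\dt+CH^{D-1-p/2}a^D .
	\]
	For a large fixed $H$, this yields
	\begin{equation}\label{eq:length}
		\int_0^{t_1}|v|\dt\ge c\,a^D\delta^{1-D}=c\,\eta T_a .
	\end{equation}

	\emph{Conclusion.} Let $\eps=c'\eta$ with a small fixed $c'$. Since $t_1\le CT_a$, the times with $|v|\le\eps$ contribute at most half of the right side of \eqref{eq:length}. The Cauchy--Schwarz inequality and \eqref{eq:upper} give $\mu(\{|v|>\eps\})\ge cT_a$. As $\gamma'>\gamma$, this exceeds $\eps^{-\gamma}$ for small $a$.

	If $\gamma<1$, take $W=|s|^{2M}$ with $\gamma'=1-1/M>\gamma$. Let $\chi$ parametrize a unit segment starting at $0$, and put $D=1$, $\eta=a^M$, $\delta=a$, $T_a=a/\eta$ and $b=1/2$. The cost bound $C\eta^2T_a$ and the bound $t_1\le CT_a$ follow as before, and \eqref{eq:length} is immediate. The conclusion is unchanged.
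\end{proof}

The last two examples concern the term $\rho$ and the controllability assumption.

\begin{proposition}[Necessity of the restrictions]\label{prop:nec}
	\begin{itemize}
		\item[(i)] There is a problem with $C^\infty$ data and quadratic $\alpha$, satisfying Assumptions~\ref{ass:ctrl}, \ref{ass:M}, \ref{ass:diss} and~\ref{ass:cost}, for which no bound $\mu_\eps\le C\eps^{-\gamma}$ with $\gamma<2$ holds uniformly in $T$ and $x^0\in K$.
		\item[(ii)] There is a problem with polynomial data and quadratic $\alpha$, satisfying these assumptions except for controllability of $(A,B)$, in which $\rho=0$ and $\mu_\eps\ge c\eps^{-2}$ for $\eps=T^{-1/2}$ and all large $T$.
	\end{itemize}
\end{proposition}
\begin{proof}
	In both examples $\dot y=u$ in $\R^2\cong\mathbb C$, with $|y|,|u|\le1$.

	(i) Let $U\ge0$ be smooth and vanish exactly at $0$ and on the circles $|y|=4^{-j}$, $j\ge1$. Let $\Omega_j$ be the annulus $\frac34\le4^j|y|\le\frac54$. Every solution that starts on the $j$th circle and leaves $\Omega_j$ satisfies
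	\[
		\int\big(\tfrac12|u|^2+U\big)\dt\ge\int\sqrt{2U}\,|u|\dt\ge b_j
	\]
	for some $b_j>0$ that depends only on $U$. Choose smooth vector fields $X_j$, with disjoint compact supports avoiding $0$, such that $X_j=\mathrm iy/|y|$ on $\Omega_j$. Choose $\eps_j\downarrow0$ in $(0,1)$ so that $X=\sum_j\eps_jX_j$ is smooth and $\eps_j^{1/j}\le b_j$. Let
	\[
		\ell=|u-X(y)|^2+|X(y)|^2+U(y)\ge\tfrac12|u|^2+U(y).
	\]
	Take $G$ trivial, $K$ the unit disk, a free terminal state and $\cM=\cT$. Then $d=|u|$, $\cT_0=\{0\}$, and all four assumptions hold.

	Start on the $j$th circle with $T=b_j/(2\eps_j^2)$. Following $X$ costs $b_j/2$, so minimizers stay in $\Omega_j$. There $\ell\ge\eps_j^2$, and equality requires $u=X$. Hence $d=\eps_j$ almost everywhere, and $\mu_{\eps_j/2}=T\ge\frac12\eps_j^{-2+1/j}$.

	(ii) Consider Brockett's integrator with $g=e^{\mathrm i\theta}$ and $\dot\theta=y_1u_2-y_2u_1$. Let $\ell=|y|^2+|u|^2$ and $\cM=\{0\}$. Prescribe $y(0)=y(T)=0$, $g(0)=1$ and $g(T)=-1$. Then $\rho=0$ and $|\int_0^T\dot\theta\dt|\ge\pi$. Note that
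	\[
		\ell=|u\mp\mathrm iy|^2\pm2\dot\theta .
	\]
	For large $T$, the curve $y=\sqrt{2\pi/T}\sin(\pi t/T)e^{\mathrm it}$ is feasible and costs $2\pi+\pi^3/T^2$. Thus Assumption~\ref{ass:cost} holds, and every minimizer satisfies $\int_0^T|u\mp\mathrm iy|^2\dt\le\pi^3/T^2$ for one of the signs. Since $\frac{\mathrm d}{\mathrm dt}|y|\le|u\mp\mathrm iy|$, we get $|y|^2\le\pi^3/T$. The cost is at least $2\pi$, and the $L^2$ norms of $y$ and $u$ differ by $O(1/T)$. Hence $\int_0^T|y|^2\dt\ge2$ for large $T$. It follows that $\mu(\{|y|>T^{-1/2}\})\ge T/\pi^3$.
\end{proof}

\section{Kepler Problem: A continuum of optimal orbits}\label{sec:Kepler}

Consider the controlled Kepler problem from \cite{FFOSW} with unit mass, gravitational parameter $k_0$ and angular momentum $p=s^2v_\theta$. Put $F(s,p)=p^2/s^3-k_0/s^2$, and use $a=F+u_s$ and $u_\theta$ as inputs:
\[
	\dot s=v_s,\qquad\dot v_s=a,\qquad\dot p=u_\theta,\qquad\dot\theta=p/s^2 .
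\]
We require $|v_s|,|a|,|u_\theta|\le1$ and $(s,p)\in Q$, where $Q\subset(0,\infty)^2$ is a compact rectangle. The trims are the circular motions, given by $v_s=a=u_\theta=0$, and we take $\cM=\cT$. The stage cost is
\[
	\ell=u_s^2+u_\theta^2+qv_s^2+U(s,p),\qquad q>\max\Big\{0,\ \max_Q\,(F_p^2-2F_s)\Big\}.
\]
Here $U$ is any subanalytic $C^2$ function such that $F^2+U$ has minimum $0$ on $Q$, attained only in the interior. The initial and terminal states lie on circular motions, and both angles are prescribed modulo $2\pi$.

For the storage function $S=-2v_sF$, a direct computation gives
\[
	\ell-\dot S=a^2+(u_\theta+F_pv_s)^2+(q+2F_s-F_p^2)v_s^2+F^2+U\ge c\,d^2 .
\]
So Assumption~\ref{ass:diss} holds with quadratic $\alpha$. At every trim, $A$ is nilpotent and $[A\ B]$ has full row rank, which gives Assumption~\ref{ass:ctrl}. Straight rest-to-rest motions in $Q$ lead to and from an optimal trim in bounded time, and Lemma~\ref{lem:slow}(ii) adjusts the angle in between. This bounds the optimal cost for large $T$, and compactness of $\cZ$ bounds it for the remaining horizons. Theorem~\ref{thm:main}(ii) now yields
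\[
	\int_0^T\big(|v_s|+|a|+|u_\theta|\big)\dt\le C,\qquad\mu_\eps\le C/\eps,
\]
for all optimal solutions. In particular, the total variation of the radius and of the angular momentum is bounded independently of $T$. From \eqref{eq:E0} alone one obtains only $C\sqrt T$ and $C/\eps^2$.

For instance, let $U=\max\{s_1-s,0\}^3+\max\{s-s_2,0\}^3$ with $0<s_1<s_2$, and let $Q$ be large enough. The optimal trims are then the uncontrolled circular orbits with radius in $[s_1,s_2]$. None of them is isolated, so results based on hyperbolicity do not apply. Cost controllability fails as well, because the stage cost vanishes on each of these orbits while a transfer between two of them has positive cost.

\section{Conclusions and Outlook}
For manifolds of trims, and under the assumptions of Section~\ref{sec:setting}, the dissipation bound $C/\alpha(\eps)$ improves on long horizons by a power of $\eps$ as soon as $k>2m-2$. The power depends on the number of inputs and not on the number of states. For subanalytic data, a full factor $\eps$ is gained on every horizon. These powers are optimal for quadratic dissipation.

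Our results do not cover manifolds whose optimal motions are not trims, and for these the theorem of \cite{FFOSW} remains the general statement. We also leave open the best exponent for non-quadratic $\alpha$, and whether strictness in the state alone suffices beyond case (M2).

\begin{thebibliography}{99}

\bibitem{Frazzoli} E.~Frazzoli, M.~A. Dahleh, and E.~Feron, ``Maneuver-based motion planning for nonlinear systems with symmetries,'' \emph{IEEE Trans. Robot.}, vol.~21, pp.~1077--1091, 2005.

\bibitem{MarsdenRatiu} J.~E. Marsden and T.~S. Ratiu, \emph{Introduction to Mechanics and Symmetry}, 2nd~ed. Springer, 1999.

\bibitem{Dorfman} R.~Dorfman, P.~A. Samuelson, and R.~M. Solow, \emph{Linear Programming and Economic Analysis}. McGraw-Hill, 1958.

\bibitem{Survey} E.~Tr\'elat and E.~Zuazua, ``Turnpike in optimal control and beyond: a survey,'' arXiv:2503.20342, 2025.

\bibitem{TrelatZuazua} E.~Tr\'elat and E.~Zuazua, ``The turnpike property in finite-dimensional nonlinear optimal control,'' \emph{J. Differential Equations}, vol.~258, pp.~81--114, 2015.

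\bibitem{Trelat} E.~Tr\'elat, ``Linear turnpike theorem,'' \emph{Math. Control Signals Systems}, vol.~35, 2023. arXiv:2010.13605.

\bibitem{FMOW} K.~Fla{\ss}kamp, S.~Maslovskaya, S.~Ober-Bl\"obaum, and B.~Wembe, ``Trim turnpikes for optimal control problems with symmetries,'' \emph{Math. Control Signals Systems}, 2025.

\bibitem{SunYuan} J.~Sun and L.~Yuan, ``Partial exponential turnpike phenomenon in linear-convex optimal control,'' arXiv:2602.07476, 2026.

\bibitem{ZuyevTrelat} A.~Zuyev and E.~Tr\'elat, ``Polynomial turnpike property for a class of infinite-dimensional oscillating systems,'' arXiv:2603.02067, 2026.

\bibitem{FKJB} T.~Faulwasser, M.~Korda, C.~N. Jones, and D.~Bonvin, ``On turnpike and dissipativity properties of continuous-time optimal control problems,'' \emph{Automatica}, vol.~81, pp.~297--304, 2017.

\bibitem{TrelatZhang} E.~Tr\'elat and C.~Zhang, ``Integral and measure-turnpike properties for infinite-dimensional optimal control systems,'' \emph{Math. Control Signals Systems}, vol.~30, 2018. arXiv:1705.02762.

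\bibitem{FFOSW} T.~Faulwasser, K.~Fla{\ss}kamp, S.~Ober-Bl\"obaum, M.~Schaller, and K.~Worthmann, ``Manifold turnpikes, trims, and symmetries,'' \emph{Math. Control Signals Systems}, vol.~34, pp.~759--788, 2022. arXiv:2104.03039.

\bibitem{Karsai} A.~Karsai, ``Manifold turnpikes of nonlinear port-Hamiltonian descriptor systems under minimal energy supply,'' arXiv:2301.09094, 2023.

\bibitem{YomdinComte} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math.~1834. Springer, 2004.

\bibitem{Kurdyka} K.~Kurdyka, ``On gradients of functions definable in o-minimal structures,'' \emph{Ann. Inst. Fourier}, vol.~48, pp.~769--783, 1998.

\bibitem{FFR} A.~Fathi, A.~Figalli, and L.~Rifford, ``On the Hausdorff dimension of the Mather quotient,'' \emph{Comm. Pure Appl. Math.}, vol.~62, pp.~445--500, 2009.

\bibitem{Sorrentino} A.~Sorrentino, ``On the total disconnectedness of the quotient Aubry set,'' \emph{Ergodic Theory Dynam. Systems}, vol.~28, 2008. arXiv:0704.0129.

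\bibitem{Whitney} H.~Whitney, ``A function not constant on a connected set of critical points,'' \emph{Duke Math. J.}, vol.~1, pp.~514--517, 1935.

\bibitem{Mather} J.~N. Mather, ``Examples of Aubry sets,'' \emph{Ergodic Theory Dynam. Systems}, vol.~24, pp.~1667--1723, 2004.

\bibitem{BierstoneMilman} E.~Bierstone and P.~D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol.~67, pp.~5--42, 1988.

\bibitem{KurdykaOrro} K.~Kurdyka and P.~Orro, ``Distance g\'eod\'esique sur un sous-analytique,'' \emph{Rev. Mat. Univ. Complut. Madrid}, vol.~10, supplementary issue, 1997.

\bibitem{Assouad} P.~Assouad, ``Plongements lipschitziens dans $\R^n$,'' \emph{Bull. Soc. Math. France}, vol.~111, pp.~429--448, 1983.

\bibitem{Stein} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
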